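# The Limits of Power-Scale Rejection Sampling for an Extended Gamma Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended Gamma distribution has density proportional to $t^{\alpha-1}\exp(-t-2\gamma\sqrt t)$. Liu, Wichura and Drton sample it by rejection from one Gamma or normal instrumental distribution for $t$ or $\sqrt t$. We ask how much is gained when the instrument may be placed on any power of $t$. Let $\mathfrak A(\alpha)$ be the best acceptance rate in this class, in the worst case over $\gamma$. We prove that $\mathfrak A(\alpha)=2\alpha$ for $\alpha\le 1/4$ and that $\mathfrak A(\alpha)=1-1/(54\alpha)+o(1/\alpha)$ as $\alpha\to\infty$. With only the two earlier scales, the corresponding rate is $0$ for $\alpha<1/2$ and asymptotically at most $\sqrt{2/3}$. We give explicit samplers with acceptance rate above $0.95$ for all $\alpha\ge1$ and all $\gamma$. As $\alpha\downarrow0$, even arbitrary log-concave instruments on power or logarithmic scales have worst-case rate $O(\alpha\sqrt{\log(1/\alpha)})$.

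**Keywords and phrases:** Gamma distribution, minimax acceptance rate, modified half-normal distribution, power transformation, rejection sampling.

## 1. Introduction

We study how high the acceptance rate can be made when the density

$$f(t\,|\,\alpha,\gamma):=\frac{1}{2Z(\alpha,\gamma)}\,t^{\alpha-1}\exp(-t-2\gamma\sqrt t),\qquad t>0,\tag{1.1}$$

with $\alpha>0$ and $\gamma\in\mathbb R$, is sampled by rejection from a single Gamma or normal distribution.

Let $T$ have density (1.1) and put $X=\sqrt T$. For $p\ne0$, a *sampler on scale $p$* draws $X^p$ by rejection from a Gamma or normal density $g$, with nonpositive draws counted as rejections. If $f_p$ is the density of $X^p$, the acceptance rate is $1/M$, where $M:=\sup_{y>0}f_p(y)/g(y)$. Scale $2$ is the original scale and scale $1$ is the square-root scale. Define

$$A^*(\alpha,\gamma):=\sup_{p,\,g}\frac1M,\qquad \mathfrak A(\alpha):=\inf_{\gamma\in\mathbb R}A^*(\alpha,\gamma).\tag{1.2}$$

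The scale, the family and its parameters may thus depend on $(\alpha,\gamma)$ in any way.

Section 1.1 reviews earlier work, Section 1.2 states three new samplers, and Section 1.3 compares their acceptance rates with (1.2).

### 1.1. Motivation

The density (1.1) is a full conditional in Gibbs samplers for the alternative $t$-distribution of Finegold and Drton (2011). There $\alpha$ is fixed while $\gamma$ changes at every draw. One therefore wants an envelope that needs little set-up and works well for every $\gamma$.

Liu, Wichura and Drton (2012), henceforth LWD, combine samplers on scales $1$ and $2$. They find numerically that the combination has acceptance rate at least $0.8$ for $\alpha\ge1/2$. Three of their parameter choices rest on computer studies, and they leave the case $\alpha<1/2$, $\gamma<0$ without a satisfactory method.

Sun, Kong and Pal (2023) call the law of $X$ the modified half-normal distribution. For $\gamma<0$ and $\alpha>1/2$ they use the same two scales. For $\gamma>0$ they use a power of a Gamma variate, obtained from the weighted AM–GM inequality. This is the closest predecessor of our first sampler. None of these methods has a worst-case acceptance rate tending to $1$ as $\alpha\to\infty$; see Section 2 and Remark 5.1.

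Other methods lie outside the class in (1.2). Gao and Wang (2025) use piecewise envelopes with acceptance rates bounded away from zero over the whole parameter space. Hans and Liu (2025) use piecewise exponential hulls in the log-concave case. Busatto and Stingo (2023) correct a normal proposal with the help of the normalizing constant.

### 1.2. Three rejection samplers on power scales

Write $\mathcal G(s,\delta)$ for the Gamma distribution with shape $s$ and rate $\delta$. Throughout, $N$ is standard normal and $U$ is uniform on $(0,1)$. Put

$$\varphi_\lambda(v):=\frac{e^{\lambda v}-1-\lambda v}{\lambda^2}=v^2\int_0^1(1-\tau)e^{\lambda\tau v}\,d\tau,\qquad \Phi_B:=(1-2B)\varphi_1+2B\varphi_2,\tag{1.3}$$

and

$$B(C):=\frac12\Big(1-\frac{C}{\sqrt{C^2+4}}\Big).\tag{1.4}$$

**a) Gamma instruments for $\gamma\ge0$.** We choose the scale so that the log-densities of target and instrument agree to third order at the mode of $\log X$.

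> **Algorithm 1** (Gamma sampler on a matched scale: $\mathcal S_+$)
>
> **Input:** $\alpha>0$ and $\gamma\ge0$.
>
> 1. Set $B\leftarrow B(\gamma/\sqrt\alpha)$, $p\leftarrow1+2B$, $\kappa\leftarrow2\alpha/(1-B)$, $s\leftarrow\kappa/p^2$.
> 2. Generate $G\sim\mathcal G(s,1)$ and $U$. Set $V\leftarrow p^{-1}\log(G/s)$.
> 3. Return to step 2 unless $\log U<\kappa\,(\varphi_p(V)-\Phi_B(V))$.
>
> **Output:** $\tfrac12B\kappa\,e^{2V}$.

**b) Normal instruments for $\gamma\le0$.** Here the scale is chosen to remove skewness, as in Wilson and Hilferty (1931). It solves the cubic equation

$$3\gamma^2(3p-1)(1-p)=2(2\alpha-p)(3p-2)^2.\tag{1.5}$$

At $\gamma=0$ the sampler reduces to the Gamma generator of Marsaglia and Tsang (2000).

> **Algorithm 2** (Normal sampler on a matched scale: $\mathcal S_-$)
>
> **Input:** $\alpha>1/2$ and $\gamma\le0$.
>
> 1. Let $p$ be the root of (1.5) in $[2/3,1)$. Set $B\leftarrow(3p-1)/2$, $\kappa\leftarrow(2\alpha-p)/(1-B)$.
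> 2. Generate $N$ and $U$. Set $W\leftarrow1+pN/\sqrt\kappa$.
> 3. Return to step 2 unless $W>0$ and $\log U<N^2/2-\kappa\,\Phi_B(p^{-1}\log W)$.
>
> **Output:** $\tfrac12B\kappa\,W^{2/p}$.

**c) Normal instruments for small $\alpha$.** Passing to $T^\alpha$ removes the pole at the origin, a classical device for Gamma densities (Devroye, 1986).

> **Algorithm 3** (Normal sampler on scale $2\alpha$: $\mathcal S_\circ$)
>
> **Input:** $0<\alpha\le1/2$ and $\gamma<0$.
>
> 1. Generate $N$ and $U$. Set $W\leftarrow1+N/(\sqrt2\,|\gamma|)$.
> 2. Return to step 1 unless $W>0$ and $\log U<N^2/2-\gamma^2(W^{1/(2\alpha)}-1)^2$.
>
> **Output:** $\gamma^2W^{1/\alpha}$.

We denote the acceptance rates by $A_+$, $A_-$ and $A_\circ$. No sampler evaluates $Z(\alpha,\gamma)$.

### 1.3. Optimal acceptance rates

Choosing between $\mathcal S_+$ and $\mathcal S_-$ by the sign of $\gamma$ gives acceptance rate above $0.95$ for $\alpha\ge1$ and above $0.98$ for $\alpha\ge2$. As $\alpha\to\infty$, the rejection probability is at most $(1+o(1))/(36\alpha)$, uniformly in $\gamma$.

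Our main result determines how much further one can go at both ends of the range of $\alpha$:

$$\mathfrak A(\alpha)=2\alpha\quad\text{for }0<\alpha\le\tfrac14,\qquad\quad \mathfrak A(\alpha)=1-\frac{1+o(1)}{54\,\alpha}\quad\text{as }\alpha\to\infty.\tag{1.6}$$

For small $\alpha$ the worst case is $\gamma\to-\infty$, where $\mathcal S_\circ$ is optimal in the limit. For large $\alpha$ the worst case is approached as $\gamma/\sqrt\alpha\uparrow0$, immediately next to the Gamma distribution, for which $A^*=1$.

### 1.4. Outline of the paper

Section 2 proves that the instruments of LWD are optimal on their two scales. Section 3 establishes the correctness of $\mathcal S_+$ and $\mathcal S_-$, and Section 4 bounds their acceptance rates. Section 5 proves the second half of (1.6), together with its analogue for each fixed $\gamma/\sqrt\alpha$. Section 6 proves the first half and treats general log-concave instruments. Section 7 concludes.

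## 2. Rejection samplers on the original and square-root scales

We first record which instruments can dominate the target.

**Lemma 2.1.** *Suppose a sampler on scale $p$ has $M<\infty$. If its instrument is $\mathcal G(s,\delta)$, then $0<p\le2$ and $ps\le2\alpha$, and $\delta\le1$ when $p=2$. Moreover, the instrumental density of $\log X$ is at most $ps$. If its instrument is normal, then $0<p\le\min(1,2\alpha)$.*

*Proof.* As functions of $u=\log x$, the log-densities of the target and of the two instruments are, up to constants,

$$2\alpha u-e^{2u}-2\gamma e^u,\qquad psu-\delta e^{pu},\qquad pu-\frac{(e^{pu}-\mu)^2}{2\sigma^2}.$$

The parameter constraints follow on letting $u\to\pm\infty$. The Gamma instrument gives $\log X$ the density $py^se^{-y}/\Gamma(s)$, where $y=\delta e^{pu}$. This is at most $ps$ because $\Gamma(s+1)\ge\int_y^\infty t^se^{-t}dt\ge y^se^{-y}$. □

Let $\psi$ be the digamma function. LWD use the following instruments $\mathcal G(s_0,\delta_0)$.

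- **(a)** On scale $2$ with $\gamma<0$: $s_0=\alpha$, and $\delta_0\in(0,1)$ solves $\gamma^2/(1-\delta_0)^2=\alpha/\delta_0$.
- **(b)** On scale $2$ with $\gamma>0$: $\delta_0=1$, and $s_0\in(0,\alpha)$ solves $\psi(s_0)=2\log((\alpha-s_0)/\gamma)$.
- **(c)** On scale $1$: $s_0=2\alpha$ and $\delta_0=\gamma+\sqrt{\gamma^2+4\alpha}$.

In each case they selected the first-named parameter on numerical evidence.

**Theorem 2.1.** *Each of the instruments (a)–(c) maximizes the acceptance rate among all Gamma instruments on its scale.*

*Proof.* Let $g(\cdot\,|\,s,\delta)$ be the density of $\mathcal G(s,\delta)$. Differentiation shows that $f_p/g(\cdot\,|\,s_0,\delta_0)$ is largest at $y_0=s_0/\delta_0$ in cases (a) and (c), and at $y_0=e^{\psi(s_0)}$ in case (b). Every competitor has $M\ge f_p(y_0)/g(y_0\,|\,s,\delta)$. So it suffices to show that $(s_0,\delta_0)$ maximizes $\log g(y_0\,|\,s,\delta)$ subject to the constraints of Lemma 2.1.

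This function is concave, being the log-likelihood of an exponential family. Its gradient at $(s_0,\delta_0)$ is

$$\big(\log(\delta_0y_0)-\psi(s_0),\ \ s_0/\delta_0-y_0\big).$$

Recall that $\psi(s)<\log s$. In cases (a) and (c) the first entry is positive, the second is zero, and competitors have $s\le s_0$. In case (b) the first entry is zero, the second is positive, and competitors have $\delta\le\delta_0$. Concavity gives the claim. □

Normal instruments are impossible on scale $2$ by Lemma 2.1, and Theorem 3.1 of LWD identifies the best one on scale $1$. The combined sampler in Section 4 of LWD is therefore exactly optimal on these two scales.

By their Theorems 5.1–5.3, at $\gamma=-\sqrt{\alpha/2}$ the rates of (a), (c) and the normal sampler tend to $\sqrt{2/3}$, $\sqrt{1/3}$ and $\sqrt{2/3}$ as $\alpha\to\infty$. Hence the two scales cannot give a limiting worst-case rate above $\sqrt{2/3}$.

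## 3. Rejection samplers on a matched scale

Suppose that $m>0$, $\kappa>0$ and $B\in(0,1)$ satisfy

$$2m^2=B\kappa,\qquad 2\gamma m=(1-2B)\kappa.\tag{3.1}$$

Then $\kappa\Phi_B(v)=m^2e^{2v}+2\gamma me^v-(1-B)\kappa v$ up to a constant. So $V=\log(X/m)$ has density proportional to

$$\exp\big\{(2\alpha-(1-B)\kappa)\,v-\kappa\Phi_B(v)\big\}.\tag{3.2}$$

Normal instruments on scale $p$ will be described by

$$\chi_p(v):=\frac{(e^{pv}-1)^2}{2p^2}=2\varphi_{2p}(v)-\varphi_p(v).$$

The next lemma shows that matching three derivatives at one point yields a global envelope.

**Lemma 3.1.** *(i) If $0\le B\le1/2$ and $p=1+2B$, then $\varphi_p\le\Phi_B$. The inequality is strict for $v\neq0$ when $0<B<1/2$.*

*(ii) If $1/2\le B<1$ and $p=(1+2B)/3$, then $\chi_p\le\Phi_B\le\varphi_{3p}$. The first inequality is strict for $v\ne0$.*

*Proof.* Fix $v\ne0$. By (1.3), $\lambda\mapsto\varphi_\lambda(v)$ is strictly convex, so (i) is Jensen's inequality.

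In (ii) we have $p<1<2p<2$. Let $\ell$ be the affine function that agrees with $\lambda\mapsto\varphi_\lambda(v)$ at $p$ and $2$. Then

$$(2B-1)\varphi_1+2\varphi_{2p}<(2B-1)\ell(1)+2\ell(2p)=\ell(p)+2B\ell(2)=\varphi_p+2B\varphi_2.$$

The middle equality holds because both sets of weights sum to $1+2B$ and $2B-1+4p=p+4B$. Rearranging gives $\chi_p<\Phi_B$. Convexity also gives $\varphi_2\le\frac1{2B}\varphi_{1+2B}+(1-\frac1{2B})\varphi_1$, which is $\Phi_B\le\varphi_{3p}$. □

**Theorem 3.1.** *For their stated inputs, Algorithms 1 and 2 are well defined and return draws from (1.1).*

*Proof.* Put $m=\sqrt{B\kappa/2}$. Then (3.1) holds if $\gamma$ and $1-2B$ have the same sign and

$$2\gamma^2B(1-B)=(1-B)\kappa\,(1-2B)^2.\tag{3.3}$$

In Algorithm 1, $(1-B)\kappa=2\alpha$, and both conditions follow from (1.4). The target (3.2) is proportional to $e^{-\kappa\Phi_B}$, and the proposed $V$ has density proportional to $e^{-\kappa\varphi_p}$. Lemma 3.1(i) validates the acceptance rule.

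For Algorithm 2 with $\gamma<0$, the left side of (1.5) minus the right side is a cubic with signs $-,+,-,+$ at $p=1/3,\,2/3,\,1,\,+\infty$. It therefore has exactly one root in $(2/3,1)$. For $\gamma=0$ the only root in $[2/3,1)$ is $2/3$. Now $(1-B)\kappa=2\alpha-p$, the sign condition holds, and (3.3) is (1.5).

By (3.2), $W=e^{pV}$ has target density proportional to $e^{-\kappa\Phi_B(v)}$, where $v=p^{-1}\log w$. On $w>0$ the instrumental density is proportional to $e^{-\kappa\chi_p(v)}$, and $\kappa\chi_p(V)=N^2/2$. Lemma 3.1(ii) validates the acceptance rule. □

## 4. Analysis of the acceptance rates

### 4.1. Gamma sampler on a matched scale

**Theorem 4.1.** *For all $\alpha>0$ and $\gamma\ge0$,*

$$A_+(\alpha,\gamma)\ge\exp\Big(-\min\Big\{\frac14,\frac1{36\alpha}\Big\}\Big).$$

*Proof.* Put $\varepsilon=\log s-\psi(s)$ and $R(\xi)=\Gamma(s+\xi)/(s^\xi\Gamma(s))$. For $\xi>0$ let

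$$F(\xi):=E\,\varphi_\xi\big(\log(G/s)\big)=\frac{R(\xi)-1+\xi\varepsilon}{\xi^2}.$$

Let $\Xi$ equal $1/p$ with probability $2-p$ and $2/p$ with probability $p-1$. Then $\Xi\in[1/2,2]$, $E\,\Xi=1$, and

$$E(\Xi-1)^2=\frac{(p-1)(2-p)}{p^2}\le\frac18,\qquad E\,\Xi(\Xi-1)^2=\frac{3-p}{p}\,E(\Xi-1)^2.\tag{4.1}$$

Since $\varphi_\lambda(v)=p^{-2}\varphi_{\lambda/p}(pv)$, Jensen's inequality and Taylor's formula give

$$-\log A_+\le\kappa\,E\big[\Phi_B(V)-\varphi_p(V)\big]=s\big(EF(\Xi)-F(1)\big)=s\,E\big[(\Xi-1)^2Q(\Xi)\big],\tag{4.2}$$

where $Q(\xi)=\int_0^1(1-\tau)F''(1+\tau(\xi-1))\,d\tau$. By (1.3), $F''''\ge0$, so $Q$ is convex. From $F(1)=\varepsilon$, $F'(1)=1/s-2\varepsilon$ and $R(2)=1+1/s$ we obtain

$$Q(\tfrac12)=16\big(R(\tfrac12)-1\big)+\frac2s,\qquad Q(2)=\frac32\Big(\varepsilon-\frac1{2s}\Big).$$

We use two classical estimates, valid for $s>0$. Binet's formula gives $\varepsilon\le\min\{1/s,\ 1/(2s)+1/(12s^2)\}$. The inequality $\Gamma(s+1)/\Gamma(s+\frac12)\ge\sqrt{s+1/4}$ of Watson (1959) gives

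$$R(\tfrac12)\le\Big(1+\frac1{4s}\Big)^{-1/2}\le\min\Big\{1,\ 1-\frac1{8s}+\frac3{128s^2}\Big\}.$$

The first bound in each minimum shows that $Q\le2/s$ at both endpoints of $[1/2,2]$, hence throughout. So (4.2) is at most $1/4$.

The second bounds give $Q(\frac12)\le3/(8s^2)$ and $Q(2)\le1/(8s^2)$. By convexity, $Q(\xi)\le(11-4\xi)/(24s^2)$ on $[1/2,2]$. Using (4.1) and $sp^2=4\alpha/(3-p)$, we conclude that

$$-\log A_+\le\frac{(p-1)(2-p)}{32\alpha}\Big(19-5p-\frac{12}p\Big)\le\frac{19-2\sqrt{60}}{128\,\alpha}<\frac1{36\alpha}.\qquad\square$$

### 4.2. Normal sampler on a matched scale

The upper bound in Lemma 3.1(ii) compares $\mathcal S_-$ with the Marsaglia–Tsang generator. For shape $d+1/3$, that generator has acceptance rate

$$H(d):=\frac{\Gamma(d+1/3)\,e^d}{\sqrt{2\pi}\,d^{\,d-1/6}},\qquad d>0.$$

**Theorem 4.2.** *The function $H$ is increasing. For $\gamma\le0$, one has $A_-(\alpha,\gamma)\ge H(\alpha-1/2)$ if $\alpha>1/2$, and $A_-(\alpha,\gamma)\ge H(\alpha-0.35)$ if $\alpha\ge1$.*

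*Proof.* Put $d=\kappa/(9p^2)$, so that $W=1+N/(3\sqrt d)$. Since $\Phi_B\le\varphi_{3p}$,

$$A_-\ge\frac{3\sqrt d}{\sqrt{2\pi}}\int_0^\infty\exp\{-d(w^3-1-3\log w)\}\,dw=H(d).$$

The function $w^3-1-3\log w-\frac92(w-1)^2$ vanishes at $1$ and has derivative $3(w-1)^3/w$. Writing $u=N/(3\sqrt d)$, we therefore have

$$H(d)=E\Big[\mathbf 1_{\{u>-1\}}\exp\Big(-\frac{N^2}3\int_0^1\frac{\tau^3u^2}{1+\tau u}\,d\tau\Big)\Big].$$

On either side of zero, $u^2/(1+\tau u)$ increases with $|u|$. Hence $H$ is increasing.

It remains to bound $d$. With $z=3p-2\in[0,1)$,

$$d=\frac{\alpha-p/2}{\theta},\qquad \theta:=\frac{27}4p^2(1-p)=1-\frac{z^2(z+3)}4\le1-\frac34z^2.$$

Thus $d\ge\alpha-1/2$. If $\alpha\ge1$, then

$$\alpha-\frac p2-\theta(\alpha-0.35)=(1-\theta)(\alpha-0.35)-\frac z6+\frac1{60}\ge\frac{39}{80}z^2-\frac z6+\frac1{60}.$$

The last quadratic has negative discriminant, so $d\ge\alpha-0.35$. □

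The values $H(0.65)=0.9503\ldots$ and $H(1.65)=0.9814\ldots$, together with Theorem 4.1, give the numerical guarantees of Section 1.3. Stirling's series gives $H(d)=1-1/(36d)+O(d^{-2})$, and with it the uniform asymptotic bound.

## 5. Asymptotics of the optimal acceptance rate

The functions $\Phi_B$, $\varphi_p$ and $\chi_p$ all equal $v^2/2+O(v^3)$ near zero. Their third and fourth derivatives there are

$$\Phi_B:\ (1+2B,\ 1+6B),\qquad\varphi_p:\ (p,\ p^2),\qquad\chi_p:\ (3p,\ 7p^2).\tag{5.1}$$

When $p$ is chosen to match the third derivatives, the coefficients of $v^4$ in $\Phi_B-\varphi_p$ and $\Phi_B-\chi_p$ are, respectively,

$$c_+(B):=\frac{B(1-2B)}{12},\qquad c_-(B):=\frac{(1-B)(1+14B)}{108}=c_+(B)+\frac{(1+2B)^2}{108}.\tag{5.2}$$

**Theorem 5.1.** *(i) Fix $C\in\mathbb R$ and put $B=B(C)$. Then*

$$\lim_{\alpha\to\infty}\alpha\big(1-A^*(\alpha,C\sqrt\alpha)\big)=\begin{cases}B(1-B)(1-2B)/12,&\text{if }C\ge0,\\[2pt](1-B)^2(1+14B)/108,&\text{if }C<0.\end{cases}\tag{5.3}$$

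*(ii) One has $\lim_{\alpha\to\infty}\alpha(1-\mathfrak A(\alpha))=1/54$.*

*Proof.* We first show that no sampler does better than (5.3). Put $\kappa=2\alpha/(1-B)$ and $m=\sqrt{B\kappa/2}$. For either sign of $C$, (3.1) holds and $V=\log(X/m)$ has density proportional to $e^{-\kappa\Phi_B}$. Since $\Phi_B'(v)=(e^v-1)(1-B+Be^v)$, the unique minimum of $\Phi_B$ is at zero. By Laplace's method, the density of $\sqrt\kappa\,V$ converges locally uniformly to the standard normal density.

Consider samplers along a sequence $\alpha\to\infty$ for which $\kappa(M-1)$ has a finite limit $L$. It suffices to prove that $L\ge2c_+(B)$ if $C\ge0$, and that $L\ge2c_-(B)$ if $C<0$. Passing to a subsequence, we may assume that all instruments come from the same family and, by Lemma 2.1, that $p\to p_\infty\in[0,2]$.

*Step 1: location and spread.* A Gamma instrument proposes $V=v_0+p^{-1}\log(G/s)$ for some $v_0$, with $G\sim\mathcal G(s,1)$. In this case put $\kappa'=p^2s$ and $\Psi_p=\varphi_p$. The instrumental density of $V$ is at most $2s$, whereas the target density at zero tends to infinity. Hence $s\to\infty$.

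A normal instrument puts mass at most $1-1/M\to0$ on the negative axis. So eventually its mean is positive, and it proposes $V=v_0+p^{-1}\log(1+\sigma N)$ with $\sigma\to0$. In this case put $\kappa'=p^2/\sigma^2$ and $\Psi_p=\chi_p$.

In both cases the instrumental log-density of $V$ is $-\kappa'\Psi_p(v-v_0)$ plus an affine function of $v$, and $\sqrt{\kappa'}(V-v_0)$ is asymptotically standard normal. So is $\sqrt\kappa\,V$, because the total variation distance between instrument and target is at most $1-1/M$. The convergence of types theorem yields

$$\kappa'/\kappa\to1,\qquad\sqrt\kappa\,v_0\to0.\tag{5.4}$$

*Step 2: a limiting quartic.* Let $D(z)\ge0$ be the logarithm of the ratio of $M$ times the instrumental density to the target density, evaluated at $v=z/\sqrt\kappa$. With expectations taken under the target,

$$M\ge E\,e^{D(\sqrt\kappa V)}\ge1+E\,D(\sqrt\kappa\,V).\tag{5.5}$$

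The function $\Psi_p(v)$ is smooth in $(p,v)$, including at $p=0$. So (5.4) gives, locally uniformly in $z$,

$$\kappa D''''(z)=\Phi_B''''(v)-\frac{\kappa'}\kappa\Psi_p''''(v-v_0)\longrightarrow\Phi_B''''(0)-\Psi_{p_\infty}''''(0)=:24c.$$

Hence $\kappa D(z)=P(z)+cz^4+o(1)$ locally uniformly, where $P$ is the cubic Taylor polynomial of $\kappa D$ at zero.

By (5.5), the nonnegative functions $\kappa D$ are bounded in $L^1[-1,1]$. The same is then true of $P$, so the coefficients of $P$ are bounded. Along a further subsequence, $\kappa D$ converges to a polynomial $q$ of degree at most four. This polynomial is nonnegative on $\mathbb R$, and its coefficient of $z^4$ is $c$. Fatou's lemma and (5.5) now give

$$L\ge E\,q(N)=\frac{q(1)+q(-1)}2+2c\ge2c.\tag{5.6}$$

The identity here is the two-point Gauss–Hermite rule with its remainder. Such use of quadrature is classical in one-sided approximation (Bojanic and DeVore, 1966).

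*Step 3: the scale.* By Step 2, the quantity

$$\kappa D'''(0)=\sqrt\kappa\Big(\Phi_B'''(0)-\frac{\kappa'}\kappa\Psi_p'''(-v_0)\Big)$$

is bounded. Therefore $\Psi'''_{p_\infty}(0)=1+2B$. For normal instruments this gives $c=c_-(B)$. For Gamma instruments it gives $p_\infty=1+2B$ and $c=c_+(B)$. Since $p_\infty\le2$, the Gamma case can occur only if $C\ge0$. As $c_->c_+$, (5.6) proves the required bound on $L$.

*Step 4: attainment.* Take any sequence $(\alpha,\gamma)$ with $\alpha\to\infty$. Let $B$ and $\kappa$ now be the values computed by Algorithm 1 if $\gamma\ge0$ and by Algorithm 2 if $\gamma<0$. Along a subsequence, the same algorithm is always used and $B\to B_\infty\in[0,1]$. Then $\alpha/\kappa\to(1-B_\infty)/2$. Lemma 5.1 below, using part (i) if $c_\pm(B_\infty)=0$ and part (ii) otherwise, gives

$$\limsup\ \alpha\big(1-A^*(\alpha,\gamma)\big)\le(1-B_\infty)\,c_\pm(B_\infty).\tag{5.7}$$

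If $\gamma=C\sqrt\alpha$, then (3.3) shows that $B_\infty=B(C)$. This completes the proof of (i).

On $[0,1/2]$ we have $(1-B)c_+(B)\le1/96$. On $[1/2,1]$ the function $(1-B)c_-(B)$ decreases from $1/54$ to $0$. Since the sequence in (5.7) was arbitrary, $\limsup\alpha(1-\mathfrak A(\alpha))\le1/54$. Letting $C\uparrow0$ in (5.3) gives the matching lower bound. □

It remains to supply the lemma used in Step 4.

**Lemma 5.1.** *Consider one of the samplers $\mathcal S_\pm$ along a sequence with $\kappa\to\infty$ and $B\to B_\infty$. Put $c=c_\pm(B_\infty)$.*

*(i) One has $\kappa(1-A_\pm)\to3c$.*

*(ii) Suppose $c>0$, and put $\eta=4c_\pm(B)$. Change the instrument by taking $s=(\kappa+\eta)/p^2$ in $\mathcal S_+$, or $W=1+pN/\sqrt{\kappa+\eta}$ in $\mathcal S_-$. The new instrument satisfies $\limsup\kappa\log M\le2c$.*

*Proof.* Let $\Psi$ be $\varphi_p$ or $\chi_p$, as appropriate, and let $\Delta=\Phi_B-\Psi\ge0$.

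(i) The probability that a proposal has $W\le0$ or $|V|>1$ is exponentially small in $\kappa$. On $|v|\le1$, uniformly along the sequence, $\Delta(v)=c_\pm(B)v^4+O(|v|^5)$ and $\Psi(v)/v^2$ is bounded away from zero. So on $|z|\le\sqrt\kappa$ the instrumental density of $\sqrt\kappa\,V$ has a fixed Gaussian bound, and it converges to the standard normal density. By dominated convergence,

$$\kappa\,E\big[(1-e^{-\kappa\Delta(V)})\mathbf 1_{\{|V|\le1\}}\big]\to c\,EN^4=3c.$$

(ii) Let $I(\kappa)$ be the normalizing integral of the instrument. It equals $\Gamma(s)e^ss^{-s}/p$ with $s=\kappa/p^2$ in the Gamma case, and $p\sqrt{2\pi/\kappa}$ in the normal case. In both cases $\log I(\kappa+\eta)-\log I(\kappa)=-\eta/(2\kappa)+O(\kappa^{-2})$. Thus

$$\log M=K-\frac\eta{2\kappa}-\log A_\pm+O(\kappa^{-2}),\qquad K:=\sup_v\{\eta\Psi(v)-\kappa\Delta(v)\}.\tag{5.8}$$

Since $c>0$, we have $B_\infty\in(0,1/2)$ in the Gamma case and $B_\infty\in[1/2,1)$ in the normal case. As $v\to\infty$, $\Phi_B/\Psi\to\infty$. As $v\to-\infty$, this ratio tends to $1+B(1-2B)>1$ in the Gamma case and to $\infty$ in the normal case. These limits are uniform for $B$ near $B_\infty$.

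Together with the strict inequalities in Lemma 3.1, this shows that for each $\rho>0$ the ratio $\Delta/\Psi$ is eventually bounded away from zero on $|v|\ge\rho$. The supremum defining $K$ may therefore be restricted to a neighborhood of zero that shrinks along the sequence. Hence

$$K\le\sup_v\big\{(2c+o(1))v^2-\kappa(c-o(1))v^4\big\}=\frac{c+o(1)}\kappa.$$

By (5.8) and part (i), $\limsup\kappa\log M\le c-2c+3c=2c$. □

For each fixed $C\ne0$, the rejection probability of Algorithm 1 or 2 is thus asymptotically $3/2$ times the optimal one. The jump of (5.3) at $C=0$ has a simple cause. For $C<0$, a Gamma instrument could match the skewness of the target only on a scale $p>2$, where its right tail is too light.

**Remark 5.1.** The instruments of Sun, Kong and Pal (2023) for $\gamma>0$ retain the factor $x^{2\alpha-1}$ of the target, so that $ps=2\alpha$. For fixed $C>0$, no such instruments can have $M\to1$ as $\alpha\to\infty$.

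Indeed, Step 1 uses only $M\to1$, and (5.4) then forces $p_\infty=1/(1-B)$. Dividing the logarithm of the envelope inequality by $\kappa$ gives $\Phi_B\ge\varphi_{p_\infty}$ in the limit. By (5.1) this requires $p_\infty=1+2B$. But $(1-B)(1+2B)>1$ for $0<B<1/2$.

## 6. Behavior of the optimal acceptance rate when $\alpha\le1/2$

Put $a=2\alpha\le1$ and, for $\gamma<0$, $m=|\gamma|$. The variable $(X/m)^p$ has density proportional to

$$q_p(w):=w^{a/p-1}\exp\{-m^2(w^{1/p}-1)^2\},\qquad w>0.$$

For $p>0$,

$$\int_0^\infty q_p(w)\,dw=\frac{p\sqrt\pi}mJ(a,m),\qquad J(a,m):=\frac m{\sqrt\pi}\int_0^\infty u^{a-1}e^{-m^2(u-1)^2}du.\tag{6.1}$$

For large $m$, the ranges $u\le m^{-2}$ and $m^{-2}\le u\le1/2$ contribute at most $me^{2-m^2}/a$ and $m^3e^{-m^2/4}$ to $J$. On $u\ge1/2$, bounded convergence applies uniformly in $a$. Therefore

$$J(a,m)\to1\quad\text{whenever }m\to\infty\text{ and }me^{-m^2}/a\to0.\tag{6.2}$$

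Since $|w^{1/a}-1|\ge|w-1|$, we have $q_a(w)\le e^{-m^2(w-1)^2}$. This proves that Algorithm 3 is correct, and that

$$A_\circ(\alpha,\gamma)=\frac m{\sqrt\pi}\int_0^\infty e^{-m^2(w^{1/a}-1)^2}dw=aJ(a,m).\tag{6.3}$$

**Theorem 6.1.** *Let $0<\alpha\le1/2$.*

*(i) One has $\lim_{\gamma\to-\infty}A^*(\alpha,\gamma)=2\alpha$.*

*(ii) For every $\gamma$, $A^*(\alpha,\gamma)\ge\min(2\alpha,1/2)$. This rate is achieved by $\mathcal S_+$ for $\gamma\ge0$, by the instrument $\mathcal G(\alpha,1/4)$ on the original scale for $-1/\sqrt2<\gamma<0$, and by $\mathcal S_\circ$ for $\gamma\le-1/\sqrt2$.*

*In particular, $\mathfrak A(\alpha)=2\alpha$ for $\alpha\le1/4$.*

*Proof.* (i) By (6.2) and (6.3), $A_\circ\to a$. We bound the acceptance rate $A$ of any other sampler.

The target density of $\log X$ at $\log m$ is $m/(\sqrt\pi J)$. By Lemma 2.1, every Gamma instrument therefore has

$$A\le\frac{a\sqrt\pi\,J(a,m)}m\to0.\tag{6.4}$$

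For a normal instrument, $0<p\le a$. Put $w_1=e^{-pm/a}$ and $S=\sqrt{m^2+m}$. Then

$$q_p(1)=1,\qquad q_p(w_1)\ge e^{-S^2},\qquad1-w_1\ge\frac pa(1-e^{-m}),\tag{6.5}$$

the last by concavity. Suppose that $\bar q(w)=\exp\{k-(w-\mu)^2/(2\sigma^2)\}$ dominates $q_p$. By (6.5), $k\ge0$, $|1-\mu|\le\sigma\sqrt{2k}$ and $|w_1-\mu|\le\sigma\sqrt{2(k+S^2)}$. Since $2\sqrt k\le e^k$,

$$1-w_1\le\sqrt2\,\sigma(2\sqrt k+S)\le\sqrt2\,\sigma e^k(1+S)=\frac{1+S}{\sqrt\pi}\int_{\mathbb R}\bar q.$$

Combining this with (6.1) and (6.5) gives

$$A=\frac{\int q_p}{\int\bar q}\le a\,J(a,m)\,\frac{1+S}{m(1-e^{-m})}.$$

The right side does not depend on the instrument, and it tends to $a$.

(ii) For $\gamma\ge0$, Theorem 4.1 gives $A_+\ge e^{-1/4}>1/2$.

Next let $0<m<1/\sqrt2$ and $G\sim\mathcal G(\alpha,1)$. Since $\sup_t(2m\sqrt t-3t/4)=4m^2/3$, the instrument $\mathcal G(\alpha,1/4)$ has acceptance rate

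$$A=4^{-\alpha}e^{-4m^2/3}\,E\,e^{2m\sqrt G}.$$

Now $E\sqrt G=\alpha\,\Gamma(\alpha+\frac12)/\Gamma(\alpha+1)\ge\alpha$, because $\Gamma\ge1$ on $(0,1]$ and $\Gamma\le1$ on $[1,2]$. By Jensen's inequality, $\log A\ge\alpha(2m-\log4)-4m^2/3$. This bound is concave in $m$. It is at least $-\log2$ at $m=0$ and at least $-2/3$ at $m=1/\sqrt2$. Hence $A\ge1/2$.

Finally let $m\ge1/\sqrt2$. We claim that $J(\frac12,m)\ge1$. At the endpoint, expanding $e^u$ in (6.1) gives

$$J\Big(\frac12,\frac1{\sqrt2}\Big)=\frac1{\sqrt{2\pi e}}\sum_{j=0}^\infty\frac{2^{j/2-3/4}\,\Gamma(j/2+1/4)}{j!}>1,$$

since the terms are positive and those with $j\le7$ already contribute $1.007\ldots$. In general,

$$J(\tfrac12,m)-1=\frac m{\sqrt\pi}\int_0^\infty h(u)e^{-m^2u^2}du,\qquad h(u):=(1+u)^{-1/2}+(1-u)^{-1/2}\mathbf 1_{\{u<1\}}-2.$$

The function $h$ is nonnegative on $(0,1)$ and negative on $(1,\infty)$. Hence $h(u)e^{-m^2u^2}\ge e^{-(m^2-1/2)}h(u)e^{-u^2/2}$ for all $u>0$. Integrating reduces the claim to the endpoint case.

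If $a\le1/2$, Jensen's inequality gives $J(a,m)\ge J(\frac12,m)^{2(1-a)}\ge1$, so $A_\circ\ge a$. If $1/2\le a\le1$, then $A_\circ\ge1/2$, because the integral in (6.3) is increasing in $a$. □

For $\alpha<1/2$, Lemma 2.1 excludes normal instruments on scales $1$ and $2$. So (6.4) shows that the worst-case rate on those two scales is zero. The difficulty that LWD met in this range cannot be removed by tuning their instruments.

The decay as $\alpha\downarrow0$ persists in a much larger class. It includes truncated normal instruments and log-concave piecewise exponential envelopes with any number of pieces.

**Theorem 6.2.** *There are values $\gamma_\alpha<0$ such that, as $\alpha\downarrow0$, every rejection sampler for $f(\cdot\,|\,\alpha,\gamma_\alpha)$ with a log-concave instrumental density for $\log X$, or for some power $X^p$, has acceptance rate at most*

$$(2+o(1))\,\alpha\sqrt{\pi\log(1/\alpha)}.$$

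*The $o(1)$ term does not depend on the scale or the instrument.*

*Proof.* Take $\gamma_\alpha=-m$ with $m^2=\log(1/a)+\log\log(1/a)$. Then $J(a,m)\to1$ by (6.2).

A log-concave density is bounded and has exponentially decaying tails. The function $q_p$ is unbounded if $p>a$ and has a polynomial tail if $p<0$. So on a power scale we must have $0<p\le a$. By (6.5), a log-concave envelope $\bar q\ge q_p$ satisfies

$$\int\bar q\ge\int_{w_1}^1\exp\Big(-S^2\frac{1-w}{1-w_1}\Big)dw=(1-w_1)\frac{1-e^{-S^2}}{S^2}.$$

Consequently

$$A\le\frac{a\sqrt\pi\,(m+1)\,J(a,m)}{(1-e^{-m})(1-e^{-S^2})},\tag{6.6}$$

which is the asserted bound.

On the logarithmic scale the target is proportional to $\exp\{av-m^2(e^v-1)^2\}$, whose integral is $\sqrt\pi J/m$. This function equals $1$ at $v=0$ and is at least $e^{-S^2}$ at $v=-m/a$. Since $m\ge1-e^{-m}$, the same interpolation gives (6.6) again. □

Gamma instruments on any power scale are log-concave on the logarithmic scale. Theorem 6.1 therefore shows that this bound is sharp up to a factor of order $\sqrt{\log(1/\alpha)}$.

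## 7. Conclusion

The samplers of LWD are the best single Gamma or normal samplers on the original and square-root scales. Adapting the scale to the parameters raises the guaranteed acceptance rate above $0.95$ for $\alpha\ge1$, and it makes the worst-case rate positive for every $\alpha>0$. Over all power scales, the optimal worst-case rate is exactly $2\alpha$ for $\alpha\le1/4$ and is $1-(1+o(1))/(54\alpha)$ for large $\alpha$.

For intermediate $\alpha$ we have only bounds. We have not determined the largest $\alpha$ for which $\mathfrak A(\alpha)=2\alpha$. For $\gamma<0$ and $\alpha$ at or slightly above $1/2$, our guarantees do not improve on the numerical value $0.8$ of LWD. Finally, all comparisons here concern acceptance rates. Running times also depend on the set-up, which for $\mathcal S_-$ includes solving a cubic, and on the cost of each draw.
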